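# Sensitivity Analysis for $H_0^k$-Elliptic Variational Inequalities of the Second Kind

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution map $S:f\mapsto w$ of the inclusion $(-\Delta)^kw+\operatorname{Sgn}(w)\ni f$, $w\in H_0^k(\Omega)$, $\Omega\subset\mathbb R^d$, for $k\ge2$. For $k=2$ and every $d$ we prove two positive results. First, along every Lipschitz path of uniformly bounded loads, the derivative of the solution solves, at almost every time, a linear equation with a surface integral. Nothing is assumed here about the zero set of $w$. Second, $S$ is Hadamard directionally differentiable at every bounded load whose solution is real analytic and not identically zero, and more generally at a class of subanalytic solutions. The derivative involves measures on sets of codimension one, two and three, and traces of normal derivatives. Two counterexamples delimit this result. For all $k,d\ge2$, there is a $C^\infty$ load at which $S$ is not even weakly directionally differentiable. For all $k,d\ge3$, directional differentiability in $H^k_0$ fails on a ball at a load whose solution is a polynomial. For $d=1$, it holds for all $k\ge2$ and all integrable loads.

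**Key words.** Variational Inequalities of the Second Kind, Higher Order Elliptic Problems, Directional Differentiability, Capacity, Sard's Theorem, Subanalytic Functions

**AMS subject classifications.** 35B30, 35J35, 49J40, 49J52, 49K40, 32B20

## 1. Introduction

The subject of this paper is the variational inequality (VI)

$$w\in H_0^k(\Omega),\quad a(w,v-w)+\int_\Omega|v|\,d\lambda-\int_\Omega|w|\,d\lambda\ge\langle f,v-w\rangle\quad\forall v\in H_0^k(\Omega),\tag{P}$$

where $k\ge2$ and $a$ is the bilinear form of $(-\Delta)^k$. For $k=d=2$, it describes a clamped plate with a frictional resistance. We ask when the solution map $S:f\mapsto w$ has directional derivatives and what they are.

Our main results concern $k=2$ in arbitrary dimension. Theorem 4.4 is a chain rule, valid at almost every time along every Lipschitz path of uniformly bounded loads. Theorem 5.3 gives the directional derivatives at every bounded load whose solution is subanalytic in the sense of Assumption 5.1, with no further condition on the singularities of the zero set. Together with Theorems 6.1, 7.2 and 7.3, this yields two sharp statements for $k\ge2$:

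- $S$ is directionally differentiable at all smooth loads if and only if $d=1$.
- On a ball of dimension $d\ge3$, $S$ is directionally differentiable at all bounded loads with a nonzero real analytic solution if and only if $k=2$.

We briefly review earlier work. Mignot [17] proved that second order obstacle problems are always directionally differentiable. For fourth order unilateral problems, see [18]. His method rests on polyhedricity, which fails for the set dual to the $L^1$-norm [7]. For (P) with $k=1$, differentiability was obtained in [12, 15] under hypotheses that exclude curvature terms. Christof and Meyer [6] admitted Lipschitz interfaces and found the surface integral $\int z^2/|\nabla w|\,d\mathcal H^{d-1}$. The same term appears in bang-bang control when the gradient does not vanish on the switching set [8]. In Hilbert spaces, directional differentiability is equivalent to twice epi-differentiability of the nonsmooth functional [5, 9], but that property has to be decided case by case.

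At the end of [6], Christof and Meyer pose the problem of treating $k>1$. They expect lower dimensional parts of the level sets and traces of derivatives to enter. Theorem 5.3 identifies these terms, and Section 7 shows that no theorem can cover all smooth loads when $d\ge2$. We consider only the absolute value and perturbations of the load, whereas [6] also allows other integrands and a variable coefficient.

The paper is organized as follows. Section 2 lists the results that we use from the literature. Section 3 reduces the problem to local statements about second order difference quotients. Sections 4 and 5 treat $k=2$, and Section 6 treats $d=1$. Section 7 contains the counterexamples, and Section 8 compares our results with [6].

## 2. Preliminaries and Notation

We write $\lambda=\lambda^d$ and $\mathcal H^m$ for Lebesgue and Hausdorff measure, $\operatorname{av}_B$ for the mean over $B$, and $s_\pm:=\max(\pm s,0)$. The constants $c,C>0$ are generic. We use the conventions $0/0=0$ and $s/0=\infty$ for $s>0$.

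**Assumption 2.1 (Standing Assumptions).** *$\Omega\subset\mathbb R^d$ is a bounded domain, $k\ge2$, $A=(-\Delta)^k$, and $V=H_0^k(\Omega)$ carries the scalar product $a(v,z)=\langle Av,z\rangle$ and the induced norm $\|\cdot\|$.*

Problem (P) is the optimality condition of a strongly convex minimization problem, and $S:V^*\to V$ is 1-Lipschitz. The solution $w=S(f)$ is characterized by
$$Aw+q=f,\qquad |q|\le1,\qquad qw=|w|\ \text{ a.e.}$$
If $f\in L^\infty(\Omega)$, convolution with the fundamental solution shows that $w\in C^{2k-1}(\Omega)$ and that $\nabla^{2k-1}w$ locally has the modulus of continuity $Cr|\log r|$. These bounds are uniform on bounded sets of loads. We put
$$M:=\{w=0,\ \nabla w\ne0\},\qquad Z:=\{w=0,\ \nabla w=0\}.$$

A set is *$m$-polar* if its $H^m(\mathbb R^d)$-capacity is zero, and "$m$-q.e." means outside such a set. Sobolev functions are identified with their quasi-continuous representatives, and $G_m$ is the Bessel kernel. We use the following facts from [1, Chapters 2, 5, 6].

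- For $z\in H^m$, $m$-q.e. point is a Lebesgue point. Convergent sequences in $H^m$ have $m$-q.e. convergent subsequences.
- Sets of $\sigma$-finite $\mathcal H^{d-2m}$-measure are $m$-polar, and 2-polar sets are 1-polar.
- An $m$-polar set lies in $\{G_m*h=\infty\}$ for some $0\le h\in L^2$.
- A Borel set is not $m$-polar if and only if some compact subset carries a probability measure in $H^{-m}$.

**Theorem 2.2.**

*a) ([1, Theorem 9.1.3]) Let $U$ be open and $z\in H^k(\mathbb R^d)$. Then $z\in H_0^k(U)$ if and only if $\nabla^jz=0$ $(k-j)$-q.e. outside $U$ for all $j<k$. In this case, for every compact $L\subset U$, $z$ is an $H^k$-limit of functions $\eta z$ with $\eta\in C_c^\infty(U;[0,1])$ and $\eta=1$ on $L$.*

*b) ([2]) If $z\in H^2(\mathbb R^d)$, then outside a set of arbitrarily small $H^1$-capacity, $z$ and $\nabla z$ agree with a $C^1$-function and its gradient.*

"Definable" refers to the o-minimal structure $\mathbb R_{\rm an,exp}$, which contains all compact subanalytic sets.

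**Theorem 2.3.**

*a) ([13]) Finitely many definable sets can be partitioned simultaneously into finitely many cells, each a $C^2$-graph over an open subset of a coordinate subspace. The frontier $\overline\Gamma\setminus\Gamma$ of a cell has smaller dimension than $\Gamma$. Definable functions of one variable are piecewise $C^1$ and monotone. Definable families of nonempty sets admit definable selections.*

*b) ([11], see also [10, Theorem 1.3]) The volumes of the members of a bounded, globally subanalytic family of sets are a definable function of the parameters.*

*c) ([16]) Every definable set is a finite union of definable sets in each of which any two points $x,x'$ are joined by a definable arc of length at most $C|x-x'|$.*

**Lemma 2.4.** *Let $1\le l\le\min(3,d)$.*

*a) For a box $O'\times O''\subset\mathbb R^{d-l}\times\mathbb R^l$, the space $H^2$ embeds compactly into $L^2(O';C(\overline{O''}))$. If $l=1$, it embeds compactly into $L^2(O';C^1(\overline{O''}))$.*

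*b) If $z\in H^2$ is nonnegative $\mathcal H^{d-l}$-a.e. on a $C^2$-manifold of codimension $l$, then it is nonnegative 2-q.e. there.*

*c) If $z\in H^2$ vanishes 2-q.e. on a subset $E$ of a hyperplane, then its tangential gradient vanishes 1-q.e. on $E$.*

*Proof.* Ad a): On each slice, the $C$-norm (the $C^1$-norm if $l=1$) is at most $\varepsilon\|z\|_{H^2(O'')}+C_\varepsilon\|z\|_{L^2(O'')}$. Integrate and use Rellich's theorem.

Ad b): Flatten the manifold and mollify in the tangential variables. By a), this gives continuous functions that are nonnegative on the manifold. They converge to $z$ locally in $H^2$.

Ad c): For a $C^1$-function, the zeros in the hyperplane with nonzero tangential gradient form a manifold of dimension $d-2$, which is 1-polar. Now apply Theorem 2.2 b). ∎

## 3. Strategy and Local Limits of the Difference Quotients

Fix $f$, $w=S(f)$ and $q$. For $t>0$ and a weight $\chi\ge0$, define
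$$\Phi_t(z):=\frac{|w+tz|-q(w+tz)}{t^2},\qquad Q_t(z;\chi):=\int_\Omega\chi\,\Phi_t(z)\,d\lambda,\qquad Q_t(z):=Q_t(z;1).$$
The integrand is nonnegative, convex in $z$, and zero for $z=0$. It equals $2t^{-2}(w+tz)_\mp$ where $q=\pm1$. We write $Q_t^\pm$ for the part of the integral over $\{\pm w>0\}$.

Let $g_t\to g$ in $V^*$ as $t\searrow0$. The difference quotient $\delta_t:=(S(f+tg_t)-w)/t$ satisfies
$$a(\delta_t,z-\delta_t)+Q_t(z)-Q_t(\delta_t)\ge\langle g_t,z-\delta_t\rangle\quad\forall z\in V.\tag{3.1}$$
The choice $z=0$ shows that $\|\delta_t\|$ and $Q_t(\delta_t)$ are bounded. We look for a cone $T\subset V$ and an integral functional $J:T\to[0,\infty)$ with the following properties, in which $t_n\searrow0$ is arbitrary.

- **(T)** If $z_n\rightharpoonup z$ and $Q_{t_n}(z_n)$ is bounded, then $z\in T$.
- **(L)** If $z_n\rightharpoonup z\in T$, then $\liminf Q_{t_n}(z_n)\ge J(z)$.
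- **(R)** For $z\in T$ and $\varepsilon>0$, there is a $\tilde z\in V$ with $\|\tilde z-z\|\le\varepsilon$ and $\limsup_{t\searrow0}Q_t(\tilde z)\le J(z)+\varepsilon$.

The next argument is taken from [6, Theorem 4.14].

**Proposition 3.1.** *Assume (L) and (R). If all weak accumulation points of $\delta_t$ lie in $T$, then $\delta_t$ converges strongly to the unique solution of*
$$\delta\in T,\qquad a(\delta,z-\delta)+J(z)-J(\delta)\ge\langle g,z-\delta\rangle\quad\forall z\in T.\tag{3.2}$$
*In particular, (T), (L) and (R) imply that $S:V^*\to V$ is Hadamard directionally differentiable at $f$.*

*Proof.* Let $\delta_{t_n}\rightharpoonup\delta$. Test (3.1) with $\tilde z$, let $n\to\infty$, and then let $\varepsilon\to0$. This gives
$$a(\delta,z)+J(z)-J(\delta)-\langle g,z-\delta\rangle\ge\limsup\|\delta_{t_n}\|^2\ge\|\delta\|^2.$$
So $\delta$ solves (3.2), and $z=\delta$ gives strong convergence. Adding the inequalities for two solutions proves uniqueness. ∎

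Property (R) is local. Let $J(z;\chi)$ denote $J(z)$ with all integrands multiplied by $\chi$.

**Lemma 3.2.** *Let $U\subset\Omega$ be open with $T\subset H_0^k(U)$. Suppose that $\eta z\in T$ and $J(\eta z)\le J(z)$ for all $z\in T$ and $\eta\in C_c^\infty(U;[0,1])$. Suppose also that every point of $U$ has a neighborhood $O$ with the following property: for $z\in T$, $\chi\in C_c^\infty(O;[0,1])$ and $\varepsilon>0$, there is a $\tilde z$ of class $H^k$ near $\operatorname{supp}\chi$ with*
$$\|\chi(\tilde z-z)\|\le\varepsilon,\qquad\limsup_{t\searrow0}Q_t(\tilde z;\chi)\le J(z;\chi)+\varepsilon.\tag{3.3}$$
*Then (R) holds.*

*Proof.* By Theorem 2.2 a), we may assume that $z$ has compact support in $U$. Choose finitely many such $\chi_i$ with $\sum\chi_i\le1$ and equality on $\operatorname{supp}z$. Then $\tilde z:=\sum\chi_i\tilde z_i$ is close to $z$, and convexity gives $Q_t(\tilde z)\le\sum Q_t(\tilde z_i;\chi_i)$. ∎

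The condition on $\eta z$ is immediate for each pair $(T,J)$ below. We now compute two local limits. Put
$$\mu_t^\pm:=t^{-1}\lambda|_{\{0<\pm w<t\}}.$$

**Definition 3.3.** *The open set $U^\pm\subset\Omega$ consists of the points near which $\mu_t^\pm$ converges vaguely as $t\searrow0$ and which, in some $C^2$-chart, lie in an open box $O'\times O''\subset\mathbb R^{d-l}\times\mathbb R^l$, $1\le l\le3$, with*
$$\lambda^l\{\xi\in O'':0<\pm w(u,\xi)<t\}\le Ct\qquad\forall u\in O',\ t>0.\tag{3.4}$$
*The limit measure on $U^\pm$ is denoted by $\mu^\pm$.*

For $w\in C^1(\Omega)$ we have $\Omega\setminus Z\subset U^+\cap U^-$. On $\Omega\setminus Z$, the coarea formula gives $\mu^\pm=|\nabla w|^{-1}\mathcal H^{d-1}|_M$.

**Lemma 3.4.** *Let $0\le\chi\in C_c(U^\pm)$. Then $H^2$ embeds continuously into $L^2(\chi\mu^\pm)$. If $z_n\rightharpoonup z$ in $H^2$ and $t_n\searrow0$, then*
$$Q^\pm_{t_n}(z_n;\chi)\to\int\chi z_\mp^2\,d\mu^\pm.$$

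*Proof.* We take the upper sign and work in one box, absorbing the Jacobian into $\chi$. Let $|\cdot|_*$ be the norm of $L^2(O';C(\overline{O''}))$. On $\{w>0\}$,
$$|\Phi_t(z)-\Phi_t(\tilde z)|\le2t^{-1}|z-\tilde z|\,\mathbb 1_{\{w<t(|z|+|\tilde z|)\}}.$$
Hence (3.4) gives, uniformly in $t$,
$$|Q_t^+(z;\chi)-Q_t^+(\tilde z;\chi)|\le C|z-\tilde z|_*(|z|_*+|\tilde z|_*).$$
It also gives $\int\chi z^2d\mu^+\le C|z|_*^2$ for smooth $z$. So $\mu^+$ does not charge 2-polar sets, and this inequality extends to $H^2$.

By Lemma 2.4 a), it remains to treat a fixed continuous $z$. For a constant $\zeta\ge0$,
$$Q_t^+(-\zeta;\chi)=2\int_0^\zeta s\,\mu^+_{st}(\chi)\,ds\to\zeta^2\mu^+(\chi).$$
Monotonicity in $z$ and a fine partition of unity finish the proof. ∎

**Lemma 3.5.** *On an interval around $y=0$, let $q=\operatorname{sgn}y$ and $w(y)/y^3\to\alpha\ge0$ as $y\to0$. Let $0\le\chi\le1$ be continuous.*

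*a) If $z_n\to z$ in $C^1$ and $t_n\searrow0$, then $\liminf\int\chi\Phi_{t_n}(z_n)\,dy\ge\chi(0)z'(0)_-^2/\alpha$.*

*b) If $|w|\ge c|y|^3$, $z\in C^1$ and $z(0)=0$, then $\int\chi\Phi_t(z)\,dy$ is at most $\|z'\|_\infty^2/c$ and converges to $\chi(0)z'(0)_-^2/\alpha$.*

*Proof.* For $\zeta,\beta>0$ we have $4t^{-2}\int_0^\infty(t\zeta y-\beta y^3)_+\,dy=\zeta^2/\beta$.

Ad a): Let $0<\zeta<z'(0)_-$ and $\beta>\alpha$. Since $s_-+\tilde s_+\ge(s-\tilde s)_-$, the values of $\Phi_{t_n}(z_n)$ at $y$ and $-y$ add up to at least $4t_n^{-2}(t_n\zeta y-\beta y^3)_+$ for small $y>0$ and large $n$. Integrate, and let $\zeta\to z'(0)_-$ and $\beta\to\alpha$.

Ad b): The bound follows from the same identity. The limit follows from the substitution $y=\sqrt t\,s$ and dominated convergence. ∎

## 4. Sensitivity Analysis for Fourth Order VIs along Arbitrary Paths

Let $k=2$ and $f\in L^\infty(\Omega)$, so that $w\in C^3(\Omega)$. Define $Z':=Z\cap\{\nabla^2w=0\}$ and
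$$J_M(z):=\int_M\frac{z^2}{|\nabla w|}\,d\mathcal H^{d-1},$$
$$H_f:=\{z\in V:\ z=0\text{ 2-q.e. on }Z,\ \ \nabla z=0\text{ 1-q.e. on }Z',\ \ J_M(z)<\infty\}.$$
This is a Hilbert space with the squared norm $\|z\|^2+2J_M(z)$. For $g\in V^*$, let $\delta=D_fg$ solve
$$\delta\in H_f,\qquad a(\delta,z)+2\int_M\frac{\delta z}{|\nabla w|}\,d\mathcal H^{d-1}=\langle g,z\rangle\quad\forall z\in H_f.\tag{4.1}$$
This is (3.2) for $(T,J)=(H_f,J_M)$.

**Proposition 4.1.** *If $z_n\rightharpoonup z$ in $V$ and $t_n\searrow0$, then $\liminf Q_{t_n}(z_n)\ge J_M(z)$. Moreover, $(H_f,J_M)$ satisfies (R).*

*Proof.* The first claim follows from Lemma 3.4 with $\chi\nearrow\mathbb 1_{\Omega\setminus Z}$.

For (R), apply Lemma 3.2 with $U=\Omega\setminus Z'$. Outside $Z$, (3.3) holds with $\tilde z=z$. At a point of $Z\setminus Z'$, we may assume $\partial_d^2w\ne0$ after a rotation. Then $(x',y):=(x',\partial_dw)$ are $C^2$-coordinates on a neighborhood $O\cong O'\times(-\rho,\rho)$, and $Z\cap O\subset\{y=0\}$.

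Split $z=z_e+z_o$ into its even and odd parts in $y$. By symmetry and Lemma 2.4 c), $z_e=0$ 2-q.e. and $\nabla z_e=0$ 1-q.e. on $Z\cap O$. Theorem 2.2 a), applied after a cutoff, gives $\theta\in C_c^\infty(O\setminus Z;[0,1])$ with
$$\|\chi(1-\theta)z_e\|\le\varepsilon,\qquad\theta=1\ \text{ on }\operatorname{supp}\chi\cap\{|y|\ge\varepsilon\}.$$
Put $\tilde z:=\theta z+(1-\theta)z_o=z-(1-\theta)z_e$. By convexity,
$$Q_t(\tilde z;\chi)\le Q_t(z;\chi\theta)+\int_{O\cap\{|y|<\varepsilon\}}\Phi_t(z_o)\,d\lambda.$$
The first term tends to $J_M(z;\chi\theta)\le J_M(z;\chi)$.

By Lemma 2.4 a), $|z_o|\le\zeta(x')|\partial_dw|$ with $\zeta\in L^2(O')$. On $\{|y|<\varepsilon\}$ it follows that
$$\Phi_t(z_o)\le2t^{-1}\zeta|\partial_dw|\,\mathbb 1_{\{|w|\le t\zeta\varepsilon\}}.$$
On each line $x'=\text{const}$, the function $w$ has two intervals of monotonicity. So the second term is at most $8\varepsilon\|\zeta\|^2_{L^2}$, which proves (3.3). ∎

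It remains to show that derivatives along paths lie in $H_f$. For this we prove a capacitary theorem of Sard type for families that are only Lipschitz in the parameter. The exponent is that of Dubovitskii's theorem [14], and the comparison with polynomials follows an idea of Yomdin [20].

**Lemma 4.2.** *Let $\mathcal D$ be the set of polynomials $P$ of degree at most $n$ such that $P(\xi)=0$ and $\nabla P(\xi)=0$ for some $\xi\in[0,1]^d$. There are a constant $\Lambda$ and a finite cover $\mathcal D=\bigcup\mathcal D_i$ with*
$$|b|\le\Lambda\|P-\tilde P-b\|_{L^1([0,1]^d)}\qquad\forall P,\tilde P\in\mathcal D_i,\ b\in\mathbb R.$$

*Proof.* Write $\hat P:=P-P(0)$. A polynomial has finitely many critical values. So $\mathcal D$ is a finite union of graphs of continuous definable functions $\hat P\mapsto P(0)$. Subdivide their domains as in Theorem 2.3 c), and call the resulting graphs $\mathcal D_i$.

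Along a definable arc $P_\tau$ in $\mathcal D_i$, select critical zeros $\xi_\tau$ definably. Differentiating $P_\tau(\xi_\tau)=0$ gives $(\partial_\tau P_\tau)(\xi_\tau)=0$ for all but finitely many $\tau$. Hence $|\partial_\tau P_\tau(0)|\le\|\partial_\tau\hat P_\tau\|_\infty$.

It follows that $P(0)$ is a Lipschitz function of $\hat P$ on $\mathcal D_i$. With $R:=P-\tilde P-b$, we get $|b|\le|R(0)|+C\|\hat R\|_\infty\le\Lambda\|R\|_{L^1}$. ∎

**Proposition 4.3.** *Let $m\ge1$, let $I$ be a compact interval, and let $I\ni s\mapsto u_s\in H^m(\mathbb R^d)$ be Lipschitz. Suppose that, locally in $\Omega$ and uniformly in $s$, $u_s$ is bounded in $C^{2m-1}$ and $\nabla^{2m-1}u_s$ has the modulus of continuity $Cr|\log r|$. Then, for a.e. $s$,*
$$\dot u_s=0\quad m\text{-q.e. on }\{x\in\Omega:u_s(x)=0,\ \nabla u_s(x)=0\}.$$

*Proof. Step 1: Reduction to compact sets.* Write $\dot u_s=G_m*h_s$ with $h\in L^2(I\times\mathbb R^d)$, extended by zero, and put
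$$\omega_n(s,x):=\sup_{0<|\tau|<1/n}\Big|\frac1\tau\int_s^{s+\tau}h_\sigma(x)\,d\sigma-h_s(x)\Big|.$$
By the maximal and differentiation theorems in the variable $s$, $\omega_n\searrow0$ in $L^2(I\times\mathbb R^d)$. So $\omega_n(s,\cdot)\searrow0$ in $L^2$ for a.e. $s$.

Let $\mathfrak M$ be the maximal operator in $x$. For such $s$, the functions $G_m*\mathfrak M\omega_n(s,\cdot)$ decrease to zero $m$-q.e. They dominate all ball averages of $G_m*\omega_n(s,\cdot)$. Thus, for a.e. $s$ and $m$-q.e. $x$,
$$\lim_{(r,\tau)\to0}\operatorname{av}_{B_r(x)}\Big|\frac{u_{s+\tau}-u_s}\tau-\dot u_s(x)\Big|=0.\tag{4.2}$$

Let $\varepsilon=\varepsilon(d,m)>0$ be small. Fix a compact $L\subset\Omega$, a closed rational interval $I'\subset I$, and rationals $\kappa\ne0$ and $r_0>0$. Let $E$ be the set of $(s,x)\in I'\times L$ with $u_s(x)=0$, $\nabla u_s(x)=0$ and
$$\operatorname{av}_{B_r(x)}|u_{s'}-u_s-\kappa(s'-s)|\le\varepsilon|\kappa||s'-s|\qquad\forall s'\in I',\ r\le r_0.$$
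By the Arzelà–Ascoli theorem, $u$ and $\nabla u$ are jointly continuous, so $E$ is compact. By (4.2) and countable subadditivity, it suffices to show that a.e. section $E_s$ is $m$-polar.

*Step 2: The time spent in a cube.* Let $\mathcal Q$ be a closed cube of small side length $r$. Whenever $E_s$ meets $\mathcal Q$, take the Taylor polynomial of $u_s$ of degree $2m-1$ at a point of $E_s\cap\mathcal Q$. Rescaling $\mathcal Q$ to $[0,1]^d$ turns it into some $P_s\in\mathcal D$, and the Taylor remainder is at most $Cr^{2m}|\log r|$.

If $P_s$ and $P_{s'}$ belong to the same $\mathcal D_i$, then Lemma 4.2 gives
$$|\kappa||s'-s|\le\Lambda\big(C(d)\,\varepsilon|\kappa||s'-s|+Cr^{2m}|\log r|\big).$$
Choose $\varepsilon$ with $\Lambda C(d)\varepsilon\le1/2$. Since there are finitely many $\mathcal D_i$,
$$\lambda^1\{s:E_s\cap\mathcal Q\ne\emptyset\}\le Cr^{2m}|\log r|.\tag{4.3}$$

*Step 3: Capacity.* Let $2^{j(d-2m)}n_j(s)$ be the number of closed dyadic cubes of side $2^{-j}$ that meet $E_s$. By (4.3), $\int n_j\,ds\le Cj$ for $j\ge1$.

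If $E_s$ is not $m$-polar, it carries a probability measure $\nu$ with $\iint G_{2m}(x-x')\,d\nu\,d\nu<\infty$. We have
$$G_{2m}(x)\ge c\sum_{j\ge1}2^{j(d-2m)}\mathbb 1_{\{|x|\le\sqrt d\,2^{-j}\}}.$$
By Cauchy–Schwarz, the sum of $\nu(\mathcal Q)^2$ over the half-open dyadic cubes of side $2^{-j}$ is at least $2^{-j(d-2m)}/n_j(s)$. Therefore $\sum_j1/n_j(s)<\infty$.

Suppose that this happens for a set of times of positive measure. Then the sum is bounded on some set $Y$ of positive measure. But
$$\sum_j\int_Y\frac{ds}{n_j}\ge\sum_j\frac{\lambda^1(Y)^2}{\int_Yn_j\,ds}\ge c\sum_j\frac1j=\infty,$$
a contradiction. ∎

We can now prove the first main result.

**Theorem 4.4.** *Let $k=2$ and $d\ge1$. Let $s\mapsto f_s$, $s\in[0,1]$, be Lipschitz in $V^*$ and bounded in $L^\infty(\Omega)$. Then*
$$\frac d{ds}S(f_s)=D_{f_s}\dot f_s\qquad\text{for a.e. }s.$$

*Proof.* The paths $f_s$ and $w_s:=S(f_s)$ are Lipschitz in Hilbert spaces, hence strongly differentiable a.e. Apply Proposition 4.3 to $w_s$ with $m=2$ and to each $\partial_iw_s$ with $m=1$. For a.e. $s$, the function $\dot w_s$ then satisfies both quasi-everywhere conditions in $H_{f_s}$. Also $J_M(\dot w_s)<\infty$, by (3.1) and Proposition 4.1. So $\dot w_s\in H_{f_s}$, and Proposition 3.1 applies. ∎

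**Corollary 4.5.** *Let $k=2$ and $f_0,g_i\in L^\infty(\Omega)$, with the span of the $g_i$ dense in $V^*$. Let $\xi_i$ be independent real random variables with densities such that $f=f_0+\sum\xi_ig_i$ converges in $L^\infty(\Omega)$ almost surely. Then, almost surely, $S:V^*\to V$ is Gâteaux differentiable at $f$ with $S'(f)=D_f$.*

*Proof.* For $g\in L^\infty$, let $\mathcal G_g$ be the set of bounded loads at which the two-sided derivative $\delta$ in the direction $g$ exists and satisfies both quasi-everywhere conditions. On $\mathcal G_g$ we have $\delta=D_fg$, as above.

This set is Borel. Indeed, the first condition says that, for each $L$ in a compact exhaustion of $\Omega$,
$$\sup\{|\langle\nu,\delta\rangle|:\nu\ge0,\ \operatorname{supp}\nu\subset Z\cap L,\ \|\nu\|_{H^{-2}}\le1\}=0.$$
By weak compactness, this supremum is upper semicontinuous in $(f,\delta)\in L^\infty\times V$. The second condition is treated in the same way.

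By the preceding proof, $\mathcal G_g$ contains almost all of every line parallel to $g$. By Fubini's theorem, almost surely $f\in\mathcal G_g$ for all finite rational combinations $g$ of the $g_i$. Since $S$ and $D_f$ are 1-Lipschitz, the claim follows by density. ∎

## 5. Sensitivity Analysis for Fourth Order VIs with Subanalytic Solutions

At an individual load, further terms appear. Since $q=f$ a.e. on $\{w=0\}$, the set $\{|q|<1\}$ agrees a.e. with the dead core $\{w=0,\ |f|<1\}$.

**Assumption 5.1.** *It holds $k=2$ and $f\in L^\infty(\Omega)$, and there is an open $U\subset\Omega$ such that:*

*a) $\{|q|<1\}$ has positive upper density at 2-q.e. point of $\Omega\setminus U$;*

*b) $\lambda(U\cap\{w=0\})=0$, and every point of $U$ is, in some $C^2$-chart, the center of a closed cube on which $w$ is subanalytic.*

If $w\not\equiv0$ is real analytic, one can take $U=\Omega$. The chart condition is automatic outside $Z$. Define
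$$N^\pm:=\{x\in U:\mu_t^\pm(B_r(x))\to\infty\text{ as }t\searrow0,\text{ for every }r>0\}.$$
These sets are relatively closed in $U$, and $N^\pm\cap U^\pm=\emptyset$.

Let $\Sigma$ be the set of zeros in $U$ near which $\{w=0\}$ is a $C^2$-hypersurface contained in $Z$, with opposite signs of $w$ on its two sides. Let $\nu$ be the unit normal pointing into $\{w>0\}$. On $\Sigma$ we have $\nabla^2w=0$ and $\partial_\nu^3w\ge0$, and $\Sigma\subset N^+\cap N^-$. Put
$$J(z):=\int z_-^2\,d\mu^++\int z_+^2\,d\mu^-+6\int_\Sigma\frac{(\partial_\nu z)_-^2}{\partial_\nu^3w}\,d\mathcal H^{d-1},\tag{5.1}$$
$$T:=\{z\in H_0^2(U):\ \pm z\ge0\text{ 2-q.e. on }N^\pm,\ \ J(z)<\infty\}.\tag{5.2}$$

**Lemma 5.2.** *Let Assumption 5.1 hold.*

*a) There is a relatively closed 2-polar set $E_0\subset U$ with $U\setminus(N^\pm\cup E_0)\subset U^\pm$.*

*b) If $z_n\rightharpoonup z$ and $Q_{t_n}(z_n)$ is bounded, then $\pm z\ge0$ 2-q.e. on $N^\pm$.*

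*c) There is a relatively closed 1-polar set $E_1\subset U$ such that every point of $(N^+\cap N^-)\setminus E_1$ lies in $\Sigma$. Near such a point, $\partial_\nu^3w$ is either positive or identically zero on $\Sigma$.*

*Proof.* Cover $U$ by a locally finite family of compact sets, each inside a chart. It then suffices to work in one cube, and we treat the upper sign.

Ad a): Let $B$ be the set of points that lie in no open coordinate box satisfying (3.4), where $\xi$ may be any $l\le3$ of the coordinates. It is relatively closed, contained in $\{w=0\}$, and definable by Theorem 2.3 b). For small boxes $O$ outside $B$, the function $t\mapsto\mu_t^+(O)$ is bounded and definable, hence convergent. So the complement of $B$ lies in $U^+$, and $N^+\subset B$.

Decompose $B$ into cells. The closures of the cells of codimension at least four are 2-polar, and we put them into $E_0$. Any other cell is a graph $\Gamma=\{(u,\gamma(u))\}$ of codimension $l\in\{1,2,3\}$. Consider the definable function
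$$v(u,r,t):=t^{-1}\lambda^l\{\xi:|\xi-\gamma(u)|_\infty<r,\ 0<w(u,\xi)<t\}.$$
For each $n$, the definable set $\{u:\sup_tv(u,1/n,t)\le n\}$ has empty interior. Otherwise the continuity of $\gamma$ would give a box satisfying (3.4) around a point of $\Gamma$. These sets are therefore null. (If $l=d$, the parameter space is a single point and they are empty.)

So for a.e. $u$, the function $v(u,r,\cdot)$ is unbounded for every $r$. By piecewise monotonicity,
$$v(u,r,t)\to\infty\quad\text{as }t\searrow0,\text{ for every }r>0.\tag{5.3}$$
Fatou's lemma gives $\Gamma\subset N^+$.

Ad b): Fix such a cell $\Gamma$. By Lemma 2.4 a), along a subsequence $z_n(u,\cdot)\to z(u,\cdot)$ uniformly for a.e. $u$. If $z(u,\gamma(u))<0$, then (5.3) forces $\int\Phi_{t_n}(z_n)(u,\xi)\,d\xi\to\infty$. By Fatou's lemma, this happens only for a null set of $u$. Lemma 2.4 b) gives $z\ge0$ 2-q.e. on $\Gamma$, and hence on $B$.

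Ad c): Partition $\{w=0\}$ into cells compatible with $Z$ and with the definable set of points $x$ at which $w(x')=o(|x'-x|^3)$. Put into $E_1$ the closures of the cells of dimension at most $d-2$ and the closures of the frontiers of the other cells.

Near a zero outside $E_1$, the zero set is a single cell of dimension $d-1$. At a point of $N^+\cap N^-$, the gradient vanishes and both signs occur nearby, so the point lies in $\Sigma$. On $\Sigma$, the condition $w(x')=o(|x'-x|^3)$ means $\partial_\nu^3w(x)=0$. ∎

This leads to the second main result.

**Theorem 5.3.** *Under Assumption 5.1, in any dimension, $S:V^*\to V$ is Hadamard directionally differentiable at $f$. The derivative $S'(f;g)$ is the unique solution of (3.2) with $J$ and $T$ from (5.1) and (5.2).*

*Proof.* Near a point of $\Sigma$, rotate so that $\Sigma=\{x_d=\gamma(u)\}$ with $\nu_d>0$. Use the volume preserving coordinates $(u,y)=(u,x_d-\gamma(u))$. Then $w(u,y)/y^3\to\alpha(u):=\nu_d^3\,\partial_\nu^3w/6$. If $z=0$ on $\Sigma$, then $\partial_yz=\nu_d\partial_\nu z$ there, so
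$$\frac{(\partial_yz)_-^2}{\alpha}\,du=6\frac{(\partial_\nu z)_-^2}{\partial_\nu^3w}\,d\mathcal H^{d-1}.\tag{5.4}$$

*Ad (T) and (L):* Let $z_n\rightharpoonup z$ with $Q_{t_n}(z_n)$ bounded. Since $Q_t(z)\ge t^{-1}\int(1-|q|)|z|$, the limit $z$ vanishes a.e. on $\{|q|<1\}$, and so does $\nabla z$. Both functions therefore vanish at those of their Lebesgue points where this set has positive upper density. Assumption 5.1 a) and Theorem 2.2 a) give $z\in H_0^2(U)$. The sign conditions are Lemma 5.2 b), and they imply $z=0$ on $\Sigma$.

Take $\chi^\pm\in C_c(U^\pm;[0,1])$. Their supports do not meet $\Sigma$. Take also finitely many continuous $\chi_i\ge0$ with $\sum\chi_i\le1$, supported in coordinate boxes around points of $\Sigma$ and away from $\operatorname{supp}\chi^\pm$. Then
$$Q_t\ge Q_t^+(\cdot\,;\chi^+)+Q_t^-(\cdot\,;\chi^-)+\sum_iQ_t(\cdot\,;\chi_i).$$
Apply Lemma 3.4 to the first two terms. For the others, use Lemma 2.4 a), Lemma 3.5 a) on each line, Fatou's lemma and (5.4). Taking the supremum over the $\chi_i$ and then over $\chi^\pm$ gives $J(z)\le\liminf Q_{t_n}(z_n)$.

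*Ad (R):* The set $E:=E_0\cup(E_1\cap N^+\cap N^-)$ is relatively closed and 1-polar, and every $z\in T$ vanishes 2-q.e. on it. So $T\subset H_0^2(U\setminus E)$. By Lemma 3.2, it suffices to check (3.3) near each $x\in U\setminus E$.

*Case 1: $x\notin N^-$.* (The case $x\notin N^+$ is symmetric.) Choose $O\subset U\setminus(N^-\cup E_0)$. Write $z=\varphi+G_2*h$ with $\varphi$ smooth and $\|h\|_{L^2}\le\varepsilon$. Choose $h_0\ge0$ with $\|h_0\|_{L^2}\le\varepsilon$ such that $G_2*h_0=\infty$ on the polar set where this identity or the sign condition on $N^+$ fails. The function
$$\tilde z:=\varphi+G_2*(|h|+h_0)+\varepsilon\ \ge z$$
is lower semicontinuous and positive on $N^+$. It is thus positive on a neighborhood of $N^+$.

In $Q_t^+(\tilde z;\chi)$ we may therefore replace $\chi$ by a smaller weight that is compactly supported in $U^+$. Lemma 3.4 gives
$$\limsup_{t\searrow0}Q_t(\tilde z;\chi)\le\int\chi z_-^2\,d\mu^++\int\chi\tilde z_+^2\,d\mu^-.$$
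As $\varepsilon\to0$, we have $\tilde z\to z$ in $H^2(O)$ and hence in $L^2(\chi\mu^-)$. This proves (3.3).

*Case 2: $x\in\Sigma$ and $\alpha>0$ near $x$.* Here $|w|\ge c|y|^3$ locally. By Lemma 3.5 b), Lemma 2.4 a) and dominated convergence, (3.3) holds with $\tilde z=z$.

*Case 3: $x\in\Sigma$ and $\alpha\equiv0$ near $x$.* Now $J(z)<\infty$ forces $\partial_yz\ge0$ a.e. on $\{y=0\}$. Mollify $z$ in $u$ and add $\varepsilon y$. The resulting $\tilde z$ vanishes on $\{y=0\}$, and $\partial_y\tilde z$ is continuous and positive there. So $\tilde z$ has the sign of $w$ near $\Sigma\cap\operatorname{supp}\chi$. On the rest of $\operatorname{supp}\chi$, $\tilde z$ is bounded and $|w|$ is bounded below. Hence $Q_t(\tilde z;\chi)=0$ for small $t$.

By Lemma 5.2 c), there are no other cases. Proposition 3.1 completes the proof. ∎

**Example 5.4.** The following local models show the new terms. The integrals extend over the zero set.

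| $w$ | contribution to $J(z)$ | constraint |
|---|---|---|
| $x_1^2+x_2^2$ | $\pi\int z_-^2\,d\mathcal H^{d-2}$ | none |
| $x_1^2+(x_2^2+x_3^2)^2$ | $\frac{\pi^2}2\int z_-^2\,d\mathcal H^{d-3}$ | none |
| $x_1^3$ | $\int(\partial_1z)_-^2\,d\mathcal H^{d-1}$ | $z=0$ |
| $x_1^5$ | $0$ | $z=0$, $\partial_1z\ge0$ |

## 6. Sensitivity Analysis in One Dimension

Let $d=1$, $k\ge2$ and $f\in L^1(\Omega)$, so that $w\in C^{2k-1}(\overline\Omega)$. Let $P^\pm$ be the support of $1\pm q$ in $\Omega$, and let $X:=P^+\cap P^-\subset\{w=0\}$ be the switching set. On each component of $\Omega\setminus X$, either $q\equiv1$ or $q\equiv-1$.

Let $X'$ be the set of accumulation points of $X$ in $\Omega$, and put $\Sigma:=Z\cap(X\setminus X')$. At a point of $\Sigma$, $q$ jumps from $-\nu$ to $\nu$ for some $\nu\in\{\pm1\}$, and $w''=0$.

**Theorem 6.1.** *For $d=1$ and $k\ge2$, the map $S:V^*\to V$ is Hadamard directionally differentiable at every $f\in L^1(\Omega)$. The derivative solves (3.2) with*
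$$J(z)=\sum_{M}\frac{z^2}{|w'|}+6\sum_{\Sigma}\frac{(\nu z')_-^2}{|w'''|},$$
$$T=\{z\in H_0^k(\Omega\setminus X'):\ \pm z\ge0\text{ on }Z\cap P^\pm,\ J(z)<\infty\}.$$

*Proof. Ad (T) and (L):* Let $z_n\rightharpoonup z$ with $Q_{t_n}(z_n)$ bounded. Then $z_n\to z$ in $C^{k-1}$. Lemmas 3.4 and 3.5 a), applied near finitely many points of $M\cup\Sigma$, give $J(z)\le\liminf Q_{t_n}(z_n)$.

Suppose $z(x)<0$ at some $x\in Z\cap P^+$. Then $z_n\le-2c$ on an open interval $O\ni x$ for large $n$. The bound on $Q_{t_n}(z_n)$ implies that $q=-1$ a.e. on $O\cap\{w=0\}$ and that $\mu^+_{ct_n}(O)$ is bounded.

Since $x\in P^+$, there are then endpoints $e$ of components of $\{w>0\}$ equal or arbitrarily close to $x$. Each of them gives $\liminf_{t\searrow0}\mu_t^+(O)\ge1/|w'(e)|$. This contradicts $w'(x)=0$. The same argument applies to $P^-$. In particular, $z=0$ on $Z\cap X$.

Now let $x\in X'$. By Rolle's theorem, $|w'(e)|\le C|e-x|^{2k-2}$ for $e$ near $x$. If $z^{(i)}(x)\ne0$ for some $i<k$, then $|z(e)|\ge c|e-x|^{k-1}$ near $x$. The infinitely many nearby points of $X\setminus\{x\}$ then lie in $M$, and each contributes at least a fixed positive amount to $J(z)$. This is impossible, so $z\in T$.

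*Ad (R):* We check (3.3) near $x\notin X'$.

- If $x\notin X$, then $q$ is constant near $x$, and $q(z+\varepsilon q)>0$ at all nearby zeros of $w$. So $Q_t(z+\varepsilon q;\chi)=0$ for small $t$.
- If $x\in M$, or if $x\in\Sigma$ and $w'''(x)\ne0$, take $\tilde z=z$ and use Lemma 3.4 or Lemma 3.5 b).
- If $x\in\Sigma$ and $w'''(x)=0$, then $\nu z'(x)\ge0$. The function $\tilde z:=z+\varepsilon\nu(\cdot-x)$ has the sign of $q$ near $x$, and strictly so at the other zeros of $w$ in $O$, provided $O\cap X=\{x\}$. Again $Q_t(\tilde z;\chi)=0$ for small $t$. ∎

## 7. Failure of Directional Differentiability

Both counterexamples use the following test, in which $\delta_t=(S(f+tg)-S(f))/t$.

**Lemma 7.1.** *Let $\ell\in V^*$. Suppose that there are $t_n'\to0$ and a bounded sequence $z_n^*$ with $\ell(z_n^*)=1$ and $Q_{t_n'}(z_n^*)$ bounded.*

*a) Suppose that, for some $t_n\to0$, every bounded sequence $z_n$ with $Q_{t_n}(z_n)$ bounded satisfies $\ell(z_n)\to0$. Then there is a $g\in C_c^\infty(\Omega)$ for which $\langle g,\delta_t\rangle$ has no limit.*

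*b) Suppose that $\ell(z)=0$ whenever $z_n\to z$ strongly and $Q_{t_n'}(z_n)$ is bounded. Then there is a $g\in C_c^\infty(\Omega)$ for which $\delta_t$ does not converge in $V$.*

*Proof.* By (3.1), the minimum
$$e_g(t):=\min_z\ \tfrac12\|z\|^2+Q_t(z)-\langle g,z\rangle$$
is attained at $\delta_t$. For $g=\Lambda\ell$ with $\Lambda$ large,
$$e_g(t_n')\le-1,\qquad e_g(t)\ge-\Lambda\ell(\delta_t).\tag{7.1}$$

Ad a): Here $\liminf e_g(t_n)\ge0$, so $e_g$ has no limit at zero. This persists for a nearby $g\in C_c^\infty(\Omega)$, because $e_g(t)$ is locally Lipschitz in $g$, uniformly in $t$.

The minimal energy of (P) with load $f+tg$ has the derivative $-\langle g,S(f+tg)\rangle$. It differs from its first order Taylor polynomial at $t=0$ by $t^2e_g(t)$. Hence $t^2e_g(t)=-\int_0^ts\langle g,\delta_s\rangle\,ds$, and $\langle g,\delta_t\rangle$ has no limit.

Ad b): If $\delta_t$ converged for all $g\in C_c^\infty(\Omega)$, it would converge for all $g\in V^*$, since $S$ is Lipschitz. For $g=\Lambda\ell$ we would get $\ell(\delta_{t_n'})\to0$, contrary to (7.1). ∎

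In the first example, many small inclusions impose a constraint in the limit, as in [4]. Here they constrain the gradient, and they do so only along one sequence of values of $t$. Oscillation between scales also underlies the finite dimensional example in [19].

**Theorem 7.2.** *Let $k\ge2$ and $d\ge2$. On every bounded domain there are $f\in C^\infty(\overline\Omega)$ and $g\in C_c^\infty(\Omega)$ such that $t\mapsto\langle g,S(f+tg)\rangle$ has no right derivative at $t=0$.*

*Proof. Step 1: Geometry.* After a translation and a dilation, we may assume $B_{10}(0)\subset\Omega$. Write $x=(x',y)$ and $s=|x'|$. We identify sets and functions in the rectangle $\mathcal R=\{1<s<4,\ |y|<1\}$ with their rotationally symmetric counterparts. On such functions, $A$ acts as $L=(-\partial_s^2-\frac{d-2}s\partial_s-\partial_y^2)^k$.

Let $\bar z$ be the mean of $z$ over the spheres $|x'|=s$. Then $\|\bar z\|_{H^2(\mathcal R)}\le C\|z\|$. For symmetric $w$ and $q$, Jensen's inequality gives $\int_{\mathcal R}\Phi_t(\bar z)\le CQ_t(z)$.

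Let $\mathcal C\subset[2,3]\times\{0\}$ be the middle thirds Cantor set. Let $p_{n,i}$ be the midpoints of its $2^n$ intervals of length $3^{-n}$, and put $r_n:=3^{-n}/100$. The discs $B_{4r_n}(p_{n,i})$ are disjoint from each other and from $\mathcal C$. Define
$$\ell_n(z):=2^{-n}\sum_i\operatorname{av}_{B_{2r_n}(p_{n,i})}\partial_y\bar z.$$
Poincaré's inequality on the $2^n$ disjoint discs of radius $3^{-n}/2$ around the $p_{n,i}$ gives $\|\ell_{n+1}-\ell_n\|_{V^*}\le C2^{-n/2}$. So $\ell_n\to\ell$ in $V^*$.

*Step 2: A negative inclusion with a smooth load.* Fix $p=p_{n,i}$, $r=r_n$, $\beta>0$, and a cutoff $\psi\in C_c^\infty(B_r(p);[0,1])$ equal to one on $B_{r/2}(p)$. Let $L^{-1}:L^2(B_r(p))\to H^{2k}(B_r(p))$ be a bounded right inverse, obtained from $k$ second order Dirichlet problems.

For $0\le\theta\le2\cdot\mathbb 1_{B_{2\rho}(p)}$, let $u$ be $L^{-1}\theta$ minus its first order Taylor polynomial $\pi$ at $p$. Put
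$$h:=\beta(|\cdot-p|^2-\rho^2)+u,\qquad\mathcal B:=\{h<0\}.$$
In the plane, $H^{2k}$ embeds compactly into $C^2$, and $\|u\|_{H^{2k}}\le C(r)\rho$. For small $\rho$, the eigenvalues of $\nabla^2h$ therefore lie in $[\beta,3\beta]$. So $\mathcal B$ is convex, $B_{\rho/2}(p)\subset\mathcal B\subset B_{2\rho}(p)$, and $\beta\rho/2\le|\nabla h|\le6\beta\rho$ on $\partial\mathcal B$. Consequently,
$$\frac1{2\beta}\le\int_{\partial\mathcal B}\frac{d\mathcal H^1}{|\nabla h|}\le\frac{26}\beta.\tag{7.2}$$

The map $\theta\mapsto2\cdot\mathbb 1_{\mathcal B}$ is weak-to-strong continuous in $L^2$. By Schauder's theorem it has a fixed point, which we use from now on. Then
$$L(\psi u)-2\cdot\mathbb 1_{\mathcal B}=[L,\psi]u-\psi L\pi.$$
By interior regularity, the right-hand side is smooth and tends to zero in every $C^m$ as $\rho\to0$.

*Step 3: Induction.* Choose $0\le b\in C^\infty(\mathbb R^d)$, symmetric in $B_9(0)$, that vanishes exactly on $\mathcal C\cup(\mathbb R^d\setminus\Omega)$ and is flat there. Put $w_0:=b\in V$.

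Given $w_{m-1}$, choose successively $n=n_m>n_{m-1}$ large and, with $r=r_n$, small numbers
$$\beta_m\le r^5,\qquad\rho_m\le\beta_m,\qquad t_m\le r^4,$$
where $\rho_m$ decreases in $m$. Obtain $w_m$ by replacing $b$ on each disc $B_{4r}(p_{n,i})$ with
$$(1-\chi)b+t_m^2(\chi-\psi)+\psi h.$$
Here $\chi$ is a fixed cutoff, rescaled to be supported in this disc and equal to one on $B_{3r}(p_{n,i})$. The new function is negative in $\mathcal B$ and positive outside $\overline{\mathcal B}$. It equals $t_m^2$ on the annulus $\mathcal A=B_{2r}\setminus B_r$. By Step 2, $f_m:=Aw_m+\operatorname{sgn}w_m$ agrees a.e. with a smooth function.

Let $W_m$ be the $\rho_m$-neighborhood of $\mathcal C$. We arrange the following, where the numbers $t_l'$, $l<m$, are already fixed.

1. $\|w_m-w_{m-1}\|_{H^{2k}}+\|f_m-f_{m-1}\|_{C^m}\le2^{-m}$.
2. For each $l<m$, the new discs lie in $W_l$ and the new inclusions have total volume at most $2^{-m}t_l'$.
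3. Each new inclusion satisfies $t_m^{-2}\int_{\mathcal B}(h+t_mr^2)_+\,ds\,dy\ge1/(5r)$.

Condition 1 is possible by the flatness of $b$ and Step 2. Condition 3 is possible because, by (7.2), its left-hand side has a limit of at least $r^4/(4\beta_m)$ as $t_m\to0$.

Fix $\phi\in C_c^\infty(\Omega)$ equal to one on $B_9(0)$, and put $z_m^*:=\phi\cdot(y+\rho_m)$. Outside $W_m$, the zeros of $w_m$ in $\Omega$ are the regular boundaries of the inclusions. By Lemma 3.4 and (7.2), with $\Phi_t$ formed from $w_m$,
$$\limsup_{t\searrow0}\int_{\Omega\setminus W_m}\Phi_t(z_m^*)\le C\sum_{l\le m}2^{n_l}\frac{\rho_l^2}{\beta_l}\le C_0,$$
where $C_0$ does not depend on $m$. We finish the induction step by choosing $t_m'\le1/m$ so that this integral is at most $C_0+1$.

By condition 1, $w_m\to w$ in $V$ and $f_m\to f$ in $C^\infty(\overline\Omega)$, and $w=S(f)$.

*Step 4: Verification of Lemma 7.1 a).* We have $\ell(z_m^*)=1$ and $w=w_m$ outside $W_m$. Inside $W_m$ we have $z_m^*\ge0$, so only the later inclusions contribute there. By condition 2, $Q_{t_m'}(z_m^*)$ is bounded.

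Now let $z_m$ and $Q_{t_m}(z_m)$ be bounded, and let $p=p_{n_m,i}$ and $r=r_{n_m}$. The functions $\bar z_m$ are bounded in $C^{1/2}$. If $\bar z_m(p)\ge2r^2$ for a large $m$, then $\bar z_m\ge r^2$ on $\mathcal B$, and condition 3 gives $Q_{t_m}(z_m)\ge c/r$. Hence $\bar z_m(p)\le2r^2$ for all large $m$. On $\mathcal A$ we have $w=t_m^2$, so
$$\operatorname{av}_{\mathcal A}(\bar z_m)_-\le t_m+Ct_m/r^2\le Cr^2.$$

Every affine function $P$ satisfies $r|\nabla P|\le C(P(p)_++\operatorname{av}_{\mathcal A}P_-)$. Choose $P$ with the same mean and the same mean gradient as $\bar z_m$ on $B_{2r}(p)$. Then $|\bar z_m-P|\le Cr\|\nabla^2\bar z_m\|_{L^2(B_{2r}(p))}$ on this disc. It follows that
$$|\operatorname{av}_{B_{2r}(p)}\nabla\bar z_m|\le Cr+C\|\nabla^2\bar z_m\|_{L^2(B_{2r}(p))}.$$
Averaging over $i$ gives $|\ell_{n_m}(z_m)|\le Cr+C2^{-n_m/2}$. Hence $\ell(z_m)\to0$. ∎

For $k\ge3$, gradients have point values in three variables. The second example uses this to make the energy of the difference quotients concentrate.

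**Theorem 7.3.** *Let $k\ge3$, $d\ge3$, and let $\Omega$ be a ball. There are a nonzero polynomial $w\in H_0^k(\Omega)$ and a $g\in C_c^\infty(\Omega)$ such that $S$ has no directional derivative in $V$ at $f=Aw+\operatorname{sgn}w$ in the direction $g$.*

*Proof.* Write $X=(r,\xi)\in\mathbb R\times\mathbb R^2$. Put $N:=11k^2$, $\gamma_i:=(ir^2,0)$, $h:=|r|^{2k-5/2}$, and
$$p(X):=\Big(\xi_1^2+(\xi_2^2-r^{4k-5})^2+r^{2N}\Big)^2\ \prod_{i=1}^{k-1}\big(|\xi-\gamma_i|^2-r^{2N}\big).$$
Near the origin, $p$ is negative in $k-1$ thin tubes. It has deep positive valleys along $\xi=(0,\pm h)$, $r>0$.

By scaling, we may assume $\Omega=B_{\varepsilon_0}(0)$ with $\varepsilon_0$ small. Put $w:=(\varepsilon_0^2-|x|^2)^kp(X)$, where $x=(X,u)$. In Steps 1 and 2 we work on a slice $u=\text{const}$ in a small neighborhood of the origin. There $w/p$ is bounded above and below, uniformly for small $u$.

Let $K_i:=\{|\xi-\gamma_i|<r^2/4\}$ for $i=0,\dots,k-1$. Inspection of the factors gives
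$$\begin{aligned}
&|w|\asymp r^{4k}\big||\xi-\gamma_i|^2-r^{2N}\big|&&\text{in }K_i,\ i\ge1,\\
&w\ge c|X|^{20k}&&\text{outside }\textstyle\bigcup_{i\ge0}K_i,\text{ and in }K_0\text{ if }r<0\text{ or }\xi_2\ge2h,\\
&w\ge cr^{4N+4k}&&\text{in }K_0.
\end{aligned}\tag{7.3}$$

*Step 1: There is a family $z_t^*$, bounded in $H^k$, with $\partial_{\xi_2}z_t^*(0)=-1$ and $\int\Phi_t(z_t^*)\,dX\le C$.*

Put $R:=t^{1/(21k)}$ and $R_+:=t^{1/(5N)}$. Choose a cutoff $\theta_t(r)$ that equals one on $[R/2,R_+]$, is supported in $[R/4,2R_+]$, and satisfies $|\theta_t^{(j)}|\le Cr^{-j}$. Choose a smooth $\vartheta$ that is zero below $3/2$ and one above $7/4$. Define
$$b_t:=2\,\theta_t(r)\,\vartheta\Big(\frac{\log|\xi|}{\log r}\Big)\,r^{-1/2}\prod_{i=1}^{k-1}(ir^2-\xi_1).$$
This function is supported in $\{|\xi|\le r^{3/2}\}$, and for $l\le k-1$,
$$|\partial_r^j\nabla_\xi^lb_t|\le Cr^{-1/2-j}(|\xi|+r^2)^{k-1-l}.$$
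So all derivatives of order $k$ with $j\ge1$ are $O(r^{-3/2})$.

The product has degree $k-1$ in $\xi$. Hence $\nabla_\xi^kb_t$ is supported in $\{r^{7/4}\le|\xi|\le r^{3/2}\}$ and is bounded there by $Cr^{-1/2}/(|\xi||\log r|)$. Altogether,
$$\|b_t\|_{H^k}^2\le C\int_{R/4}^{2R_+}\Big(1+\frac1{r|\log r|}\Big)dr\le C.$$

Let $z^0:=-\xi_2+b_t$ and consider $|X|\ge R$. In $K_0$, for $R/2\le r\le R_+$, we have $b_t\ge2h$, so $z^0\ge0$ unless $\xi_2\ge2h$. By (7.3), at every point outside $K_1,\dots,K_{k-1}$, either $z^0\ge0$ or $w/t$ is uniformly large. So $\Phi_t(z^0)=0$ there.

In $K_i$ with $i\ge1$, we have $|z^0|\le2\varrho$, where $\varrho:=|\xi-\gamma_i|$. Thus $\Phi_t(z^0)\le4\varrho/t$, and it vanishes unless $|\varrho-|r|^N|\le\omega:=Ctr^{-4k}$. Its integral in $\xi$ is at most
$$Ct^{-1}\omega(|r|^N+\omega)^2\le C(r^{2N-4k}+t^2r^{-12k})\le C,$$
because $|r|\ge R/2$.

To treat $|X|\le R$, let $\phi\in C_c^\infty(B_2;[0,1])$ equal one on $B_1$, and put
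$$z_t^*:=z^0+2R\,\phi(X/R^{1/k}).$$
The added term has squared $H^k$-norm $O(R^{3/k})$, and it makes $z_t^*\ge0$ on $B_R$. It can increase $\Phi_t$ only on $\{w<0\}\cap B_{2R^{1/k}}$. That set has volume at most $CR^{2N/k}\le Ct$, and $\Phi_t(z_t^*)\le C/t$. This proves the claim.

*Step 2: If $t_n\to0$, $z_n\to z$ strongly in $H^k$, and $\int\Phi_{t_n}(z_n)\,dX\le C$, then $\partial_{\xi_2}z(0)=0$.*

The convergence also holds in $C^1$. Write $t=t_n$ and $\eta:=h\sqrt r$, and consider
$$r\in I_n:=[t^{1/(3N)},t^{2/(7N)}],\qquad\text{that is,}\qquad r^{7N/2}\le t\le r^{3N}.$$
Call $r$ *good* if $|z_n(r,\gamma_i)|\le\eta$ for all $i\ge1$ and $z_n(r,0,\pm h)\ge-\eta$.

Suppose the first condition fails. Then $z_n$ has one sign and modulus at least $\eta/2$ on the disc of radius $2r^N$ around $\gamma_i$. By (7.3), the part of this disc where $w$ has the opposite sign and $|w|\le t\eta/4$ has area at least $ct\eta r^{-4k}$. So $\int\Phi_t(z_n)\,d\xi\ge c\eta^2r^{-4k}=cr^{-4}$.

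Suppose the second condition fails. Then on a disc of radius $r^N$ we have $z_n\le-\eta/2$ and $0<w\le Cr^{4N}\le t\eta/4$. So $\int\Phi_t(z_n)\,d\xi\ge c\eta r^{2N}/t\ge cr^{-4}$.

The bad values of $r$ therefore satisfy $\int r^{-4}dr\le C$. Their measure with respect to $dr/r$ thus tends to zero.

Assume now that $|\partial_{\xi_2}z(0)|=3\kappa>0$. For large $n$ and good $r$, comparison with one of the two valleys gives $z_n(r,0,0)\ge2\kappa h-\eta$. The difference of order $k-1$ of $z_n(r,\cdot)$ at the points $\gamma_0,\dots,\gamma_{k-1}$ then has modulus at least $\kappa h$. Its step size is $r^2$. So the mean of $|\partial_{\xi_1}^{k-1}z_n|$ over the segment $[\gamma_0,\gamma_{k-1}]$ is at least
$$c\kappa h/r^{2k-2}=c\kappa r^{-1/2}.$$
The normalized length measure of this segment has squared $H^{-1}(\mathbb R^2)$-norm $O(|\log r|)$. Hence, for a.e. good $r$,
$$\|z_n(r,\cdot)\|_{H^k}^2\ge\frac{c\kappa^2}{r|\log r|}.$$
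Since $\int_{I_n}dr/(r|\log r|)=\log(7/6)$, the $H^k$-norm of $z_n$ on the shrinking slab $\{r\in I_n\}$ stays bounded away from zero. This contradicts strong convergence.

*Step 3: Conclusion.* Let $\ell(z)$ be the mean of $-\partial_{\xi_2}z(0,u)$ over a small ball of parameters $u$ (the value itself if $d=3$). Multiply $z_t^*$ by a fixed cutoff with values in $[0,1]$ that equals one near these points. This does not increase $\Phi_t$, so it provides the sequence required in Lemma 7.1.

Suppose that $z_n\to z$ in $V$ with $Q_{t_n}(z_n)$ bounded. By Fubini's theorem and Fatou's lemma, Step 2 applies on a.e. slice along a subsequence. So $\ell(z)=0$, and Lemma 7.1 b) proves the theorem. ∎

## 8. Conclusions and Comparison with Earlier Results

Equation (4.1) contains the same surface integral as [6, (5.1)]. For $k=2$, Theorem 4.4 shows that it describes the derivative at almost every time along every Lipschitz path of uniformly bounded loads, with no counterpart of [6, Assumption 4.3]. The mere existence of derivatives almost everywhere is a general property of Lipschitz maps between Hilbert spaces [17]. What is new is their identification. Chain rules of this kind define the conservative derivatives of Bolte and Pauwels [3].

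Christof and Meyer interpret their surface term as the pullback by $w$ of the second derivative of the absolute value. They observe that sign conditions replace it on degenerate interfaces. Formula (5.1) shows how this picture changes for $k=2$. At critical zeros, the Dirac measure has two one-sided pullbacks $\mu^+$ and $\mu^-$, which may be finite and different. Sign conditions appear where they blow up. The normal derivative enters on hypersurfaces where both blow up.

Since $q=f-AS(f)$ is the metric projection of $f$ onto $\{|q|\le1\}$ in $H^{-k}(\Omega)$, all of our results are also statements about that projection.

We have not settled the case of analytic solutions with $d=2$ and $k\ge3$, nor the analogue of Theorem 4.4 for $k\ge3$ and $d\ge2$. Moreover, Assumption 5.1 concerns the solution and not the load. Whether analyticity of the load suffices for $k=2$ and $d\ge2$ remains open.

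## References

[1] Adams, D.R., and Hedberg, L.I.: *Function Spaces and Potential Theory*, Springer, Berlin (1996)

[2] Bojarski, B., Hajłasz, P., and Strzelecki, P.: *Improved $C^{k,\lambda}$ approximation of higher order Sobolev functions in norm and capacity*, Indiana Univ. Math. J., 51, 507–540 (2002)

[3] Bolte, J., and Pauwels, E.: *Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning*, Math. Program., 188, 19–51 (2021)

[4] Cioranescu, D., and Murat, F.: *A strange term coming from nowhere*, in: Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, 45–93 (1997)

[5] Christof, C.: *Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind*, Dissertation, TU Dortmund (2018)

[6] Christof, C., and Meyer, C.: *Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind*, Preprint SPP1962-012 (2017)

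[7] Christof, C., and Wachsmuth, G.: *On the non-polyhedricity of sets with upper and lower bounds in dual spaces*, arXiv:1711.02588

[8] Christof, C., and Wachsmuth, G.: *No-gap second-order conditions via a directional curvature functional*, arXiv:1707.07579

[9] Christof, C., and Wachsmuth, G.: *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, arXiv:1711.02720

[10] Cluckers, R., and Miller, D.J.: *Stability under integration of sums of products of real globally subanalytic functions and their logarithms*, Duke Math. J., 156, 311–348 (2011)

[11] Comte, G., Lion, J.-M., and Rolin, J.-P.: *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math., 44, 884–888 (2000)

[12] De los Reyes, J.C., and Meyer, C.: *Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the second kind*, J. Optim. Theory Appl., 168, 375–409 (2016)

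[13] van den Dries, L., and Miller, C.: *Geometric categories and o-minimal structures*, Duke Math. J., 84, 497–540 (1996)

[14] Dubovitskii, A.Ya.: *On the structure of level sets of differentiable mappings of an $n$-dimensional cube into a $k$-dimensional cube*, Izv. Akad. Nauk SSSR Ser. Mat., 21, 371–408 (1957)

[15] Hintermüller, M., and Surowiec, T.M.: *On the directional differentiability of the solution mapping for a class of variational inequalities of the second kind*, Set-Valued Var. Anal., 26, 631–642 (2018)

[16] Kurdyka, K., and Parusiński, A.: *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture*, Adv. Stud. Pure Math., 43, 137–177 (2006)

[17] Mignot, F.: *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22, 130–185 (1976)

[18] Rao, M., and Sokołowski, J.: *Sensitivity analysis of unilateral problems in $H_0^2(\Omega)$ and applications*, Numer. Funct. Anal. Optim., 14, 125–143 (1993)

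[19] Shapiro, A.: *Directionally nondifferentiable metric projection*, J. Optim. Theory Appl., 81, 203–204 (1994)

[20] Yomdin, Y.: *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264, 495–515 (1983)
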